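# Sharp Dependence on the Safeguard and Slowdown from Random Initial Points in the Multivariate Spectral Prediction-Correction Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction-correction method of Yu, Niu, Ma, and Song for monotone equations scales each coordinate by its own secant quotient and rejects quotients outside $(\varepsilon,1/\varepsilon)$. We determine how its cost depends on this safeguard when the other parameters are fixed. (1) On strongly monotone Lipschitz equations, $O(1/\varepsilon)$ iterations halve the error, in every dimension $n$. (2) There is a strongly monotone linear system of condition number one, made of copies of a $2\times2$ block chosen according to the parameters, on which halving the error from a Gaussian initial point takes $\Omega(N/\log^2N)$ iterations with high probability. Here $N=\min\{n/\log n,1/\varepsilon\}$ is large. The scalar spectral method needs a bounded number of iterations on this system. (3) For suitable $C^1$ maps in three variables, arbitrarily close to a multiple of the identity, and suitable initial points, the order $1/\varepsilon$ is attained. Without the safeguard, the iterates for such a map can converge to a point that is not a solution.

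## 1. Introduction

We consider the equation
$$g(x)=0,\tag{1}$$
where $g:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz and $\mu$-strongly monotone, that is, $\langle g(x)-g(y),x-y\rangle\ge\mu\|x-y\|^2$ with $\mu>0$. Its unique solution is denoted by $x^*$.

Solodov and Svaiter [1] solved monotone equations by projecting each iterate onto a hyperplane that separates it from the solutions. Zhang and Zhou [2] used a scalar spectral direction to find this hyperplane. Han et al. [3] replaced the scalar spectral quotient by one quotient per coordinate in unconstrained minimization. Yu et al. [4, 5] carried these multivariate quotients over to projection methods, and Mohammad [6] combined diagonal scaling with a conjugate gradient-type direction. The method of [5] is intended for large-scale problems. It converges for every continuous monotone equation that has a solution [5, Theorem 4], but no rate is given there. The proof uses a safeguard $\varepsilon$ on the quotients, and the experiments take $\varepsilon=10^{-10}$.

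Park et al. [7] imposed a much tighter safeguard in composite minimization, confining the diagonal entries between two scalar spectral quotients. Kunstner et al. [8] pointed out that the available global bounds for quasi-Newton and diagonal second-order methods are worse than those for gradient descent. Since these are upper bounds, they leave open whether the methods are really slower. Recently, Li et al. [9] showed that the scalar spectral method fails to converge superlinearly on an open set of quadratic problems. We know of no earlier lower bound for the multivariate projection method.

In this paper we show that the worst-case number of iterations needed to halve the error has order $1/\varepsilon$, and that [5, Theorem 4] is false without the safeguard. Our main result shows that on a suitable linear system the slowdown occurs from almost all initial points. There the lower bound grows almost linearly with $n$ until $n$ is about $1/\varepsilon$. The cause is the correction step. It rotates the residual, so that at every iteration some secant quotients are close to zero. Those few coordinates dominate the next direction and force a short step.

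Section 2 proves the upper bound, Section 3 gives the two examples, and Section 4 concludes. The idea of prescribing the iterates first and interpolating the map afterwards, used in Section 3.2, comes from the counterexamples of Powell [10] and Dai [11] for other methods.

## 2. Convergence Rate of the Prediction-Correction Method

Write $g_k=g(x_k)$ and denote coordinates by superscripts. The method of [5] is as follows.

**Algorithm 1** (multivariate spectral gradient method). Choose $x_0$, $\beta,\sigma\in(0,1)$, $r\ge0$, $\delta>0$, and $0<\varepsilon<1$. For $k=0,1,\dots$, do the following.

*Step 1.* Stop if $g_k=0$.

*Step 2.* (a) If $k=0$, let $P_0=I$.

(b) If $k\ge1$, let $s=x_k-x_{k-1}$ and $y=g_k-g_{k-1}+rs$. Put $\lambda_k^i=y^i/s^i$ if $s^iy^i>0$, and $\lambda_k^i=\langle s,y\rangle/\|s\|^2$ otherwise.

(c) Replace each $\lambda_k^i\notin(\varepsilon,1/\varepsilon)$ by $\delta$, and let $P_k=\operatorname{diag}(1/\lambda_k^i)$.

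*Step 3 (prediction).* Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
$$\langle g(x_k-\alpha P_kg_k),P_kg_k\rangle\ge\sigma\alpha\|P_kg_k\|^2.\tag{2}$$
Put $e_k=\alpha_kP_kg_k$ and $z_k=x_k-e_k$.

*Step 4 (correction).* Put $x_{k+1}=x_k-t_kg(z_k)$, where $t_k=\langle g(z_k),e_k\rangle/\|g(z_k)\|^2$.

We also allow $\varepsilon=0$, which means that the replacement in Step 2(c) is omitted. The diagonal entries of $P_k$ are called *multipliers*. Define
$$S_k=\frac{\langle g_k,P_kg_k\rangle}{\|g_k\|^2},\qquad M_k=\frac{\|P_kg_k\|}{\|g_k\|}.$$

**Lemma 2.** *Let $\nu=1+L/\sigma$. Then $\langle g_k,e_k\rangle\ge\langle g(z_k),e_k\rangle\ge\sigma\|e_k\|^2$, and*
$$\min\Big\{1,\frac{\beta S_k}{(L+\sigma)M_k^2}\Big\}\le\alpha_k\le\frac{S_k}{\sigma M_k^2},\qquad \nu^{-3}\alpha_kS_k\le t_k\le\nu^2\alpha_kS_k.\tag{3}$$
*Moreover, with $c_0=\min\{\sigma/2,\mu\}$,*
$$\|x_{k+1}-x^*\|^2\le(1-c_0t_k)\|x_k-x^*\|^2.\tag{4}$$

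*Proof.* The first assertion follows from monotonicity and (2), and it gives the upper bound on $\alpha_k$. By Lipschitz continuity, (2) holds whenever $(L+\sigma)\alpha M_k^2\le S_k$. This gives the lower bound.

The first assertion also implies $\sigma\|e_k\|\le\min\{\|g_k\|,\|g(z_k)\|\}$. Hence $\|g(z_k)\|/\|g_k\|\in[\nu^{-1},\nu]$. Furthermore,
$$\langle g_k,e_k\rangle\le\langle g(z_k),e_k\rangle+L\|e_k\|^2\le\nu\langle g(z_k),e_k\rangle.$$
Since $\langle g_k,e_k\rangle=\alpha_kS_k\|g_k\|^2$, the bounds on $t_k$ follow. Finally,
$$\begin{aligned}\|x_{k+1}-x^*\|^2&=\|x_k-x^*\|^2-t_k\langle g(z_k),e_k\rangle-2t_k\langle g(z_k),z_k-x^*\rangle\\&\le\|x_k-x^*\|^2-t_k\big(\sigma\|e_k\|^2+2\mu\|z_k-x^*\|^2\big),\end{aligned}$$
which implies (4). □

The safeguard alone gives lower bounds of order $\varepsilon$ for both $\alpha_k$ and $S_k$, and hence of order $\varepsilon^2$ for $t_k$. Considering two consecutive steps saves one factor of $\varepsilon$.

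**Theorem 3.** *Let $g$ be $L$-Lipschitz and $\mu$-strongly monotone, and let $\varepsilon>0$. There is $c>0$, depending only on $L,\mu,\beta,\sigma,r,\delta$, such that*
$$\|x_k-x^*\|\le\exp(-c\varepsilon\lfloor k/2\rfloor)\|x_0-x^*\|.$$

*Proof.* By (4), it suffices to prove $t_{k-1}+t_k\ge c\varepsilon$ for $k\ge1$. We may assume $t_{k-1}\le\sigma/(16L^2)$. The point $x_k$ is the projection of $x_{k-1}$ onto a hyperplane through $z_{k-1}$, so
$$\|g_k-g(z_{k-1})\|\le L\|e_{k-1}\|\le L\sqrt{t_{k-1}/\sigma}\,\|g(z_{k-1})\|\le\tfrac14\|g(z_{k-1})\|.$$

Since $\|y\|\le(L+r)\|s\|$, the coordinates with $|y^i|\le2(L+r)|s^i|$ carry at least three quarters of $\|s\|^2$. The vector $s$ is parallel to $g(z_{k-1})$. Thus these coordinates carry at least the fraction $(\sqrt3/2-1/4)^2/(5/4)^2>1/5$ of $\|g_k\|^2$. On them, $\lambda_k^i\le\max\{2(L+r),\delta\}$. Therefore $S_k$ is bounded below by a positive constant.

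Also $M_k^2\le S_k/\min\{\varepsilon,\delta\}$. Now (3) bounds first $\alpha_k$ and then $t_k$ below by a constant multiple of $\varepsilon$. □

*Remark 4.* For the scalar method of [2], every $\lambda_k^i$ equals $\langle s,y\rangle/\|s\|^2\in[\mu+r,L+r]$. Lemma 2 then gives a linear rate independent of $n$ and $\varepsilon$. The proof of Theorem 3 gives such a rate for Algorithm 1 as well, if each $\lambda_k^i$ is raised to at least a fixed fraction of the scalar quotient, in the spirit of [7].

## 3. Lower Bounds

Throughout this section $\beta,\sigma,r,\delta$ are arbitrary and fixed. Section 3.1 treats a linear system with a random initial point. Section 3.2 treats a nonlinear system in three variables.

### 3.1. A Linear System with a Random Initial Point

Choose $a>0$ so small that, with $p=a+r$,
$$b:=\sqrt{ap}\le10^{-7}\sigma(1-\sigma).\tag{5}$$

**Problem 1.** For even $n$, let $g$ be the linear map on $\mathbb R^n$ whose matrix is block diagonal, with $n/2$ blocks equal to
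$$\begin{pmatrix}a&b\\-b&a\end{pmatrix}.$$

This map is $a$-strongly monotone, its matrix is a multiple of an orthogonal matrix, and $x^*=0$. Put
$$N=\min\{n/\log n,1/\varepsilon\},\qquad w=200/N,\qquad\ell=\log(1/w).$$
Below, $c$ and $C$ are positive constants depending only on $a,\beta,\sigma,r,\delta$. We assume that $w$ is sufficiently small in terms of these parameters.

**Complex notation.** Identify each block with $\mathbb C$. Then $g$ is multiplication by $A=a-\mathrm ib$, and $|A|\le2b$. Put $B=A+r$. Our choice of $b$ gives
$$AB=-\mathrm iv,\qquad v=b(a+p).$$
For a given block, let $G_k,E_k,Z_k\in\mathbb C$ be its entries in $g_k,e_k,g(z_k)$, and let $P_k',P_k''$ be its two multipliers. Set
$$H_k=BG_k,\quad Y_k=BZ_k,\quad\varphi_k=\arg H_k,\quad\psi_k=\arg Y_k.$$
The iteration becomes
$$E_k=\alpha_k(P_k'\operatorname{Re}G_k+\mathrm iP_k''\operatorname{Im}G_k),\quad Y_k=H_k+\mathrm ivE_k,\quad H_{k+1}=H_k-t_kAY_k.\tag{6}$$
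In particular,
$$\operatorname{Im}Y_k=\operatorname{Im}H_k+v\alpha_kP_k'\operatorname{Re}G_k,\tag{7}$$
which does not involve $P_k''$.

At iteration $k+1$, the block entries of $s$ and $y$ are $-t_kZ_k$ and $-t_kY_k$. The scalar quotient is $p$. The reciprocals of the two coordinate quotients are $q'(\psi_k)$ and $q''(\psi_k)$, where
$$q'(\psi)=\frac{p-b\tan\psi}{|B|^2},\qquad q''(\psi)=\frac{p+b\cot\psi}{|B|^2}.$$
Let $\chi=\arctan(b/p)\in(0,\pi/4]$. Step 2 has the following consequences.

**(P1)** If $|\psi_k|\le1$, then $P_{k+1}'\le C$. In addition, $P_{k+1}''\le C$ if $\psi_k\le0$, and $P_{k+1}''\le C/\psi_k$ if $\psi_k>0$.

**(P2)** If $|\psi_k|\le\chi/2$, then $P_{k+1}'=q'(\psi_k)$. In addition, $P_{k+1}''=1/p$ if $\psi_k<0$, and $P_{k+1}''=q''(\psi_k)\ge c/\psi_k$ if $\psi_k\ge Cw$.

Since $\arg G_k=\varphi_k+\chi$, both $\operatorname{Re}G_k$ and $\operatorname{Im}G_k$ are at least $c|G_k|$ when $|\varphi_k|\le\chi/2$.

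**The first iteration.** We have $\alpha_0=1$, because $a+\sigma\le1$. Direct calculation gives
$$Z_0=(1-A)G_0,\qquad G_1=\frac{(1-a)^2-\mathrm iab}{1-\bar A}\,G_0.$$
Thus $\|g_1\|\ge0.9\|g_0\|$ and $\psi_0=\varphi_1+\omega$, where
$$\omega=\arctan\frac{ab}{(1-a)^2}\in(0,\chi/4).$$

The iteration is homogeneous, so we normalize $\|g_1\|=1$. Multiplication of one block by $\mathrm i$ exchanges its coordinates up to sign and commutes with the iteration. We may therefore assume that the *initial angle* $\theta=\varphi_1$ of every block lies in $[-\pi/4,\pi/4]$. The *mass* of a set of blocks is the sum of their values $|G_1|^2$.

**Lemma 5.** *Let $x_0$ be a standard Gaussian vector. With probability at least $1-1/n$, every interval $I\subset[-\pi/4,\pi/4]$ of length $|I|\ge w$ satisfies*
$$|I|/60\le\operatorname{mass}\{\theta\in I\}\le60|I|.\tag{8}$$

The proof is in the appendix. From now on we assume (8), and the argument is deterministic.

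**Kicked blocks.** Put $T_k=t_1+\dots+t_{k-1}$. By Lemma 2 and (5), for $k\ge1$,
$$\tfrac12\alpha_kS_k\le t_k\le2\alpha_kS_k\le\frac{2S_k^2}{\sigma M_k^2}\le\frac2\sigma.\tag{9}$$
The norm $\|g_k\|=|A|\|x_k\|$ is nonincreasing, and $\|g_{k+1}-g_k\|\le4bt_k\|g_k\|$. Hence
$$1-4bT_k\le\|g_k\|\le1,\qquad\|e_k\|^2\le2t_k/\sigma.\tag{10}$$

Call a block *kicked* at step $k$ if $|Y_k-H_k|>|H_k|/10$. For a nonzero block that is not kicked, (6) gives
$$\tfrac12bt_k\le\varphi_{k+1}-\varphi_k\le2bt_k,\qquad\Big|\frac{|G_{k+1}|}{|G_k|}-1\Big|\le3bt_k.\tag{11}$$
For a kicked block, $|G_k|<10|AE_k|\le20b|E_k|$, and then $|G_{k+1}|\le21b|E_k|$. By (10),
$$\sum_{\text{blocks kicked at }k}\max\{|G_k|^2,|G_{k+1}|^2\}\le900b^2t_k/\sigma.\tag{12}$$

The next lemma shows that large multipliers are present at every step.

**Lemma 6.** *There is a constant $\tau\in(0,1)$ such that, whenever $k\ge1$ and $T_k\le\tau$,*
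$$S_k\ge c\ell,\qquad M_k^2\ge c/w,\qquad\alpha_k\le Ct_k/\ell.\tag{13}$$

*Proof.* We prove the following statement by induction, for suitable constants $C_1$ and $\eta_1$.

$(*_k)$ For every $\eta\in[C_1w,\eta_1]$, there are blocks of total mass at least $c\eta$ that satisfy $\eta\le\psi_{k-1}\le C\eta$ and $\operatorname{Im}G_k\ge c|G_1|$.

By (P2), these blocks contribute at least $c$ to $S_k$ and at least $c/\eta$ to $M_k^2$. A geometric sequence of values of $\eta$ gives at least $c\ell$ disjoint sets of blocks. Together with (9), this shows that $(*_k)$ implies (13).

For $(*_1)$, take the blocks with $\theta+\omega\in[\eta,2\eta]$. Now suppose that $T_{k+1}\le\tau$ and that (13) holds up to index $k$. We use this hypothesis only to make all ratios $\alpha_j/t_j$ smaller than a prescribed constant, by taking $w$ small. Thus the constants do not deteriorate during the induction.

*Reference orbits.* Fix a small constant $\theta_0\le\omega/2$, and take $\tau$ and $\eta_1$ small relative to it. For $|\theta|\le\theta_0$, run (6) from $H_1=e^{\mathrm i\theta}$ with the actual numbers $\alpha_j,t_j$. Denote the resulting angles by $\hat\varphi_j(\theta)$ and $\hat\psi_j(\theta)$. As multipliers use
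$$\big(q'(\theta+\omega),q''(\theta+\omega)\big)\ \text{ for }j=1,\qquad\big(q'(\hat\psi_{j-1}),1/p\big)\ \text{ for }j\ge2.$$
By (P2), an actual block with initial angle $\theta$ follows a positive multiple of this orbit, up to and including the first step $j\ge1$ with $\hat\psi_j\ge0$.

While the reference angles lie in $[-2\theta_0,2\theta_0]$, the ratio $E_j/H_j$ is $\alpha_j$ times a bounded function with bounded derivatives. Its arguments are $(\hat\varphi_j,\hat\psi_{j-1})$, where $\hat\psi_0=\theta+\omega$. The real part of the ratio is at least $c\alpha_j$ if $\theta_0$ is small. Hence, for small $\tau$, the reference orbits are never kicked, their angles stay within $C\tau$ of $\theta$, and
$$c\alpha_j\le\hat\psi_j-\hat\varphi_j\le C\alpha_j,\qquad\hat\varphi_{j+1}\ge\hat\psi_j+bt_j/4\qquad(1\le j\le k).\tag{14}$$

Let $L_j,L_j'$ be the Lipschitz constants of $\hat\varphi_j,\hat\psi_j$ as functions of $\theta$. Then $L_1=L_0'=1$, and
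$$L_j'\le L_j+C\alpha_j(L_j+L_{j-1}'),\qquad L_{j+1}\le L_j+Ct_j(L_j+L_{j-1}').$$
Consequently $L_j\le2$ and $L_j'\le3$ for small $\tau$. We distinguish two cases, with a large constant $C_2$.

*(i) Either $k=1$ or $t_{k-1}+\alpha_k\ge C_2\eta$.* There is an interval of length at least $\eta/3$ on which $\hat\psi_k\in[\eta,2\eta]$. On this interval, (14) gives
$$\hat\psi_j\le2\eta-c(t_{k-1}+\alpha_k)<0\qquad(1\le j<k).$$
The corresponding actual blocks therefore follow their reference orbits through step $k$. By (8), they prove $(*_{k+1})$ for this $\eta$.

*(ii) $k\ge2$ and $t_{k-1}+\alpha_k<C_2\eta$.* Put $\eta'=C_3\eta$, with $C_3$ large relative to $C_2$. There is an interval $I$ of length at least $\eta'/2$ on which $\hat\varphi_k\in[\eta',2\eta']$. Its blocks have mass at least $\eta'/120$. On $I$ we have $\hat\psi_{k-1}\ge\eta'-2bt_{k-1}>0$.

Let $j_0\ge1$ be the first index at which $\hat\psi_{j_0}\ge0$ somewhere on $I$. No block of $I$ is kicked up to step $j_0$. By (11) and (14),
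$$t_{j_0+1}+\dots+t_{k-1}\le4\eta'/b.$$
A block first kicked at step $j$ has $|G_1|^2\le2|G_j|^2$. So (12) shows that the blocks of $I$ kicked before step $k$ have mass at most $7200b\eta'/\sigma\le\eta'/240$. Discard them.

Each remaining block follows its reference orbit until $\hat\varphi$ is nonnegative. After that, the increments of $\varphi$ and $\hat\varphi$ differ by a factor of at most four. Hence
$$\eta'/4\le\varphi_k\le8\eta',\qquad\varphi_{k-1}\ge\eta'/5.$$
By (7), $\psi_{k-1}\ge\eta'/10$. Property (P1) now gives
$$|E_k|\le C\alpha_k|G_k|/\eta'\le C(C_2/C_3)|G_k|,$$
so the block is not kicked at step $k$ either. A second use of (7) gives $\eta'/8\le\psi_k\le C\eta'$. Finally, (11) gives $|\varphi_{k+1}|\le\chi/2$ and $|G_{k+1}|\ge|G_1|/2$. This proves $(*_{k+1})$. □

By (9), large $M_k$ makes $t_k$ small unless $S_k$ is also large. We cannot exclude this at an individual step, because kicked blocks may return to the singular angle together. We show instead that such steps contribute little in total.

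**Lemma 7.** *If $K\ge1$ and $T_K\le\tau$, then $T_{K+1}\le CKw\ell^2$.*

*Proof.* Write $T=T_{K+1}$, so that $T\le\tau+2/\sigma$. We consider steps $1,\dots,K$ only.

At step 1, the blocks with $|\theta+\omega|\le w$ contribute at most $C\sqrt w\,M_1$ to $S_1$, by (8) and the Cauchy–Schwarz inequality. The others contribute at most $C\ell$, by (P1), (8), and dyadic summation. Thus $t_1\le Cw\ell^2$, by (9) and (13).

Let $\Lambda$ be a large constant, to be chosen below. Call a step $k\ge2$ *long* if $S_k>\Lambda\ell$ and $t_k>w$. By (9) and (13),
$$\alpha_k\le\frac{2t_k}{\Lambda\ell}\ \text{ for long steps},\qquad t_k\le C\Lambda^2w\ell^2\ \text{ for all other steps}.\tag{15}$$

Call step $j$ *shadowed* if $T_l-T_j\le(t_l+t_{l+1})/20$ for some $l$ with $j<l<K$. For fixed $l$, the steps with this property have $\sum t_j\le(t_l+t_{l+1})/20$. So the shadowed steps contribute at most $T/10$ to $T$. Let $\mathcal L$ be the set of long steps that are not shadowed. It suffices to prove
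$$\sum_{k\in\mathcal L}t_k\le T/2+Cw.\tag{16}$$

Give each block at step $k$ the *credit*
$$\gamma_k=\operatorname{Re}(G_k\bar E_k)-\tfrac\sigma2|E_k|^2.$$
By Lemma 2, (9), and (10), the credits at step $k$ add up to at least $\langle g_k,e_k\rangle/2\ge t_k/16$. Each credit satisfies
$$\gamma_k\le|G_k|^2\min\Big\{\frac1{2\sigma},\ \alpha_k\max\{P_k',P_k''\}\Big\}.\tag{17}$$
For a kicked block, $|G_k|\le20b|E_k|$, so $\gamma_k\le0$.

*The credit of one run.* A *run* of a block is a maximal interval $[k_1,k_2]\subset[1,K]$ of steps at which it is not kicked. We claim that
$$\sum_{k\in\mathcal L\cap[k_1,k_2]}\gamma_k\le\frac5\sigma|G_{k_1}|^2.\tag{18}$$
We may assume $G_{k_1}\ne0$ and, after multiplying by a power of $\mathrm i$, that $|\varphi_{k_1}|\le\pi/4$. Throughout the run, $|\varphi_k|,|\psi_k|\le1$ and $|G_k|^2\le2|G_{k_1}|^2$. Thus $P_k'\le C$ for $k_1<k\le k_2$. By (7) and (P1), there is a constant $C_4$ such that, for these $k$,
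$$\max\{P_{k+1}',P_{k+1}''\}\le\begin{cases}C&\text{if }\varphi_k\le-C_4\alpha_k,\\ C/\varphi_k&\text{if }\varphi_k\ge C_4\alpha_k.\end{cases}\tag{19}$$

Let $k_*$ be the first index of the run with $\varphi_{k_*}\ge0$, or $k_2+1$ if there is none. If $k_1<k\le k_*-2$, then $\varphi_k\le-bt_k/2\le-C_4\alpha_k$, by (11) and (13). So the steps of $\mathcal L$ in $[k_1+2,k_*-1]$ have total credit at most $C|G_{k_1}|^2/\Lambda$.

Let $j$ be the first element of $\mathcal L\cap[k_*,k_2]$, if there is one, and put $D_l=T_l-T_j$. Since $j$ is not shadowed, for $j<l<k_2$ we have
$$\varphi_l\ge bD_l/2\ge b(t_l+t_{l+1})/40\ge C_4\alpha_l,\qquad D_{l+2}\le21D_l.$$
By (19), the multipliers at step $l+1$ are at most $C/D_l$. Moreover,
$$\sum_{j<l<k_2}\frac{t_{l+1}}{D_l}\le21\sum_{j<l<k_2}\log\frac{D_{l+2}}{D_{l+1}}\le21\log\frac T{t_j}\le C\ell.$$
By (15) and (17), the steps of $\mathcal L$ in $[j+2,k_2]$ also have total credit at most $C|G_{k_1}|^2/\Lambda$.

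Only the steps $k_1,k_1+1,j,j+1$ remain. Each has credit at most $|G_{k_1}|^2/\sigma$. This proves (18) for large $\Lambda$.

*Summation over runs.* There are three kinds of runs.

(a) For the runs that follow a kick, (12) gives $\sum|G_{k_1}|^2\le900b^2T/\sigma$.

(b) For the runs with $k_1=1$ and $|\theta|\le4bT+w$, (8) gives $\sum|G_1|^2\le120(4bT+w)$.

(c) In a run with $k_1=1$ and $|\theta|>4bT+w$, we always have $|\varphi_k|\ge|\theta|/2\ge C_4\alpha_k$. Here (19) also holds for $k=1$, because $P_1'\le C$. The credit of the run on $\mathcal L$ is therefore at most $CT|G_1|^2/(\Lambda\ell|\theta|)$. By (8), the sum over these runs is at most $CT/\Lambda$.

Applying (18) to (a) and (b), we obtain
$$\frac1{16}\sum_{k\in\mathcal L}t_k\le\Big(\frac{4500b^2}{\sigma^2}+\frac{2400b}\sigma+\frac C\Lambda\Big)T+Cw.$$
By (5), this implies (16) for large $\Lambda$. □

We can now prove the main result.

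**Theorem 8.** *Fix $\beta,\sigma,r,\delta$, and fix $a>0$ satisfying (5). There are constants $c,N_0>0$ with the following property. Let $n$ be even and $0\le\varepsilon<1$, and suppose that $N=\min\{n/\log n,1/\varepsilon\}\ge N_0$. Apply Algorithm 1 to Problem 1 from a standard Gaussian initial point. Then, with probability at least $1-1/n$,*
$$\|x_k-x^*\|>\tfrac12\|x_0-x^*\|\quad\text{and}\quad\|g_k\|>\tfrac12\|g_0\|\qquad\text{for all }k\le\frac{cN}{\log^2N}.$$

*Proof.* On the event of Lemma 5, Lemma 7 and induction give $T_{K+1}\le\tau$ as long as $CKw\ell^2\le\tau$. For the corresponding iterates, (10) gives $\|g_k\|\ge0.9\|g_1\|\ge0.81\|g_0\|$. Since $\|g(x)\|=|A|\|x-x^*\|$, both assertions follow. □

When $n/\log n\ge1/\varepsilon$, Theorems 3 and 8 determine the number of iterations from a random initial point up to a factor of order $\log^2(1/\varepsilon)$. When $n/\log n\le1/\varepsilon$, the lower bound has order $n/\log^3n$. By Remark 4, the scalar method halves the error on the same problem in a number of iterations independent of $n$.

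### 3.2. A Nonlinear System in Three Variables

With a nonlinear map and a chosen initial point, neither large dimension nor logarithmic losses are needed.

**Theorem 9.** *Fix $\beta,\sigma,r,\delta$. There are $a,c>0$ such that the following statements hold for every $\xi\in(0,1/3]$. In each of them, $g:\mathbb R^3\to\mathbb R^3$ is a $C^1$ map with $\|g'(x)-aI\|\le\xi a$ for all $x$.*

*(i) For every sufficiently small $\varepsilon>0$, there are $g$ and $x_0$ such that $\|x_k-x^*\|>\frac12\|x_0-x^*\|$ for all $k\le c/\varepsilon$.*

*(ii) For $\varepsilon=0$, there are $g$ and $x_0$ such that $x_k$ converges to a point $\bar x$ with $g(\bar x)\ne0$.*

*Proof.* Choose $a>0$ with
$$\sigma+2a\le\min\{1,\sigma\beta^{-1/4}\},\qquad a\le\beta\sigma/20,\qquad a(2+r)\le1/10,$$
and put $p=a+r$. We construct a map
$$g(x)=ax-\Phi(x^1),\qquad\Phi:\mathbb R\to\{0\}\times\mathbb R^2,\quad\|\Phi'\|\le\xi a.$$
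Every such map is monotone and $2a$-Lipschitz. Hence $\alpha_0=1$, and at step $k$ the line search returns a given power $\alpha$ of $\beta$ whenever
$$\sigma\beta^{-1/4}\alpha\le S_k/M_k^2<\sigma\beta^{-1}\alpha.\tag{20}$$
We therefore need to prescribe $g$ only at the points $x_k$ and $z_k$.

Fix a small constant $\gamma>0$, and let $\bar\alpha$ be a power of $\beta$ that is small in terms of $\gamma$ and $\xi$. The constants in $O(\cdot)$ below do not depend on $\gamma,\xi,\bar\alpha,k$.

- In case (i), put $\alpha_k=\bar\alpha$, $h_k=\gamma\sqrt{\bar\alpha}$, and $\vartheta=1$. We construct the steps $1\le k\le\gamma/\bar\alpha$.
- In case (ii), put $\alpha_k=\bar\alpha\beta^{k-1}$, $h_k=\alpha_k^2$, and $\vartheta=\beta^4$. We construct all steps $k\ge1$.

In both cases, $\sum\alpha_k\le\gamma$ over these steps, $h_k\le\gamma\sqrt{\alpha_k}$, and $h_{k+2}=\vartheta h_k$. Set
$$\rho_k=h_k(p\sigma\beta^{-1/2}\alpha_k)^{1/2}.$$
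In case (i), take $\bar\alpha$ to be the smallest power of $\beta$ for which $\rho_k>\varepsilon$. Then $\gamma/\bar\alpha\ge c/\varepsilon$.

For odd $k$ let $(i,j)=(2,3)$, and for even $k$ let $(i,j)=(3,2)$. For $k\ge1$ we maintain
$$g_k^1,\ \frac{g_k^i}{h_k},\ \frac{g_k^j}{h_{k+1}}=1+O(\gamma),\qquad\lambda_k^1=p,\quad\lambda_k^i=\rho_k,\quad1/\lambda_k^j=O(1).\tag{21}$$
At each step we choose $Z=g(z_k)$ and define
$$g_{k+1}=Z+a(x_{k+1}-z_k)=(1-at_k)Z+ae_k.\tag{22}$$
Thus $\Phi$ must take the same value at $z_k^1$ and $x_{k+1}^1$.

*Step $k=0$.* Put $g_0^1=1/(1-a)$ and $Z^1=1$. For $t\in[1/2,2]$ and $(l,h,\lambda)=(2,h_1,\rho_1)$ or $(3,h_2,p)$, put
$$Z^l=\frac{(1-a)h}{1-at(1+r-\lambda)},\qquad g_0^l=h-(r-\lambda)tZ^l.$$
Then $\langle Z,g_0\rangle/\|Z\|^2=1/(1-a)+O(h_1^2)$. By the intermediate value theorem, this expression equals $t$ for some $t=t_0$. Use this value and set $x_0=g_0/a$. By (22), $g_1^l=h$ and $y^l=\lambda s^l$, so (21) holds for $k=1$.

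*Steps $k\ge1$.* By (21), $S_k/M_k^2=\sigma\beta^{-1/2}\alpha_k(1+O(\gamma))$, so (20) holds. Also
$$e_k^1=\frac{\alpha_k}p(1+O(\gamma)),\qquad e_k^i=\Big(\frac{\beta^{1/2}\alpha_k}{p\sigma}\Big)^{1/2}(1+O(\gamma)),\qquad e_k^j=O(\alpha_kh_{k+1}).$$
For $t\in[0,2\alpha_k/p]$, put
$$Z^1=g_k^1-ae_k^1,\qquad Z^i=\frac{\vartheta g_k^i-ae_k^i}{1-at},\qquad Z^j=\frac{g_k^j-ae_k^j}{1-(p-\rho_{k+1})t}.$$
Then
$$\frac{\langle Z,e_k\rangle}{\|Z\|^2}=\frac{\alpha_k}p\Big(1-\frac{a\beta^{1/2}}\sigma+O(\gamma)\Big).\tag{23}$$
Again this expression equals $t$ for some $t=t_k$.

By (22), $g_{k+1}^i=\vartheta g_k^i$, while the other two residual coordinates change by factors $1+O(\alpha_k)$. Since $\sum\alpha_k\le\gamma$, the residual estimates in (21) persist. Moreover, $y^1=ps^1$ and $y^j=\rho_{k+1}s^j$, with $s^1,s^j\ne0$.

The number $s^i=-t_kZ^i$ is positive and has order $\alpha_k^{3/2}$. Hence $r-O(\sqrt{\alpha_k})\le y^i/s^i\le r$. If $r>0$, this quotient is at least $r/2$. If $r=0$, it is replaced by the scalar quotient, which is $p+O(\alpha_k)$. Step 2(c) changes none of these values. This proves (21) at index $k+1$.

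*Interpolation.* Let $J_k$ be the closed interval with endpoints $z_k^1$ and $x_{k+1}^1$. By (23), $|J_k|\le\beta e_k^1/10$ for $k\ge1$. Also $|J_0|=O(h_1^2)\le e_1^1/5$. Therefore, for $k\ge1$, the interval $J_k$ lies to the left of $J_{k-1}$, at distance at least $e_k^1/2$.

The required values of $\Phi$ on these two intervals differ by
$$g_k-ae_k-Z=O(\alpha_k^{3/2}).$$
Between $x_0^1$ and $J_0$, the required change is $O(h_1)$ over a distance of at least $1/2$.

Make $\Phi$ constant on each $J_k$. Join consecutive values by cubic polynomials with zero end derivatives, and extend $\Phi$ by constants on both sides. The derivative is $O(h_1)$ in the first gap and $O(\sqrt{\alpha_k})$ between $J_{k-1}$ and $J_k$. So $\Phi$ is $C^1$, including at the accumulation point in case (ii), and $\|\Phi'\|\le\xi a$ for small $\bar\alpha$. Algorithm 1 therefore generates the prescribed iterates.

The solution has first coordinate zero. All the constructed iterates have $x_k^1=g_k^1/a\ge0.9/a$, whereas
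$$\|x_0-x^*\|\le\frac{\|g_0\|}{(1-\xi)a}\le\frac{1.7}a.$$
This proves (i). In case (ii), $\sum\|x_{k+1}-x_k\|<\infty$, and the limit satisfies $g^1(\bar x)\ge0.9$. □

## 4. Conclusion

For strongly monotone Lipschitz equations, Algorithm 1 halves the error in $O(1/\varepsilon)$ iterations. This order is attained in three variables, and the safeguard cannot be removed from the convergence theorem of [5]. On one perfectly conditioned linear system, a Gaussian initial point leads with high probability to at least $\min\{n,1/\varepsilon\}$ iterations, up to constant and logarithmic factors. Bounding the quotients below by a fixed fraction of the scalar quotient removes the slowdown.

The results are asymptotic, and we have not tried to make the constants realistic. The proof of Theorem 8 uses the relation $b^2=a(a+r)$ through (7). Whether a similar bound holds from random initial points for symmetric positive definite systems remains open. The variants MSG-V and HSG-V of [5], which omit most correction steps, are not covered.

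## Appendix

### The Distribution of the Initial Angles

*Proof of Lemma 5.* Before normalization, $g_1$ is a fixed complex multiple of $x_0$. Hence the $m=n/2$ initial angles are independent and uniform on $[-\pi/4,\pi/4]$. Up to a common factor, the squared moduli are independent exponential variables $X_j$ of mean one, and they are independent of the angles.

Divide $[-\pi/4,\pi/4]$ into $q=\lceil2\pi/w\rceil\le8/w$ equal cells. Let $W$ be the sum of the $X_j$ whose angles lie in a given cell. For $u<1$,
$$\mathbb Ee^{uW}\le\exp\Big(\frac mq\cdot\frac u{1-u}\Big).$$
Markov's inequality with $u=1/2$ and $u=-1$ shows that $m/(4q)\le W\le4m/q$, except with probability at most $2e^{-m/(4q)}$. Since $m/(4q)\ge nw/64\ge3\log n$, these bounds hold for all cells with probability at least $1-1/n$.

In that event, every cell has mass between $1/(16q)$ and $16/q$. Its length is $\pi/(2q)\le w/4$. An interval $I$ with $|I|\ge w$ contains cells of total length at least $|I|/2$ and is covered by cells of total length at most $3|I|/2$. This gives (8). □

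## References

[1] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369, Kluwer, 1999.

[2] L. Zhang and W. Zhou, "Spectral gradient projection method for solving nonlinear monotone equations," *Journal of Computational and Applied Mathematics*, vol. 196, no. 2, pp. 478–484, 2006.

[3] L. Han, G. Yu, and L. Guan, "Multivariate spectral gradient method for unconstrained optimization," *Applied Mathematics and Computation*, vol. 201, no. 1-2, pp. 621–630, 2008.

[4] G. Yu, S. Niu, and J. Ma, "Multivariate spectral gradient projection method for nonlinear monotone equations with convex constraints," *Journal of Industrial and Management Optimization*, vol. 9, no. 1, pp. 117–129, 2013.

[5] G. Yu, S. Niu, J. Ma, and Y. Song, "An adaptive prediction-correction method for solving large-scale nonlinear systems of monotone equations with applications," *Abstract and Applied Analysis*, vol. 2013, Article ID 619123, 2013.

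[6] H. Mohammad, "A diagonal PRP-type projection method for convex constrained nonlinear monotone equations," arXiv:1808.00704, 2018.

[7] Y. Park, S. Dhar, S. Boyd, and M. Shah, "Variable metric proximal gradient method with diagonal Barzilai-Borwein stepsize," in *Proceedings of IEEE ICASSP*, 2020.

[8] F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey, "Searching for optimal per-coordinate step-sizes with multidimensional backtracking," arXiv:2306.02527, 2023.

[9] D. Li, X. Jiang, and M. Hong, "Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$," arXiv:2607.21579, 2026.

[10] M. J. D. Powell, "Nonconvex minimization calculations and the conjugate gradient method," in *Numerical Analysis*, Lecture Notes in Mathematics, vol. 1066, pp. 122–141, Springer, 1984.

[11] Y.-H. Dai, "Convergence properties of the BFGS algorithm," *SIAM Journal on Optimization*, vol. 13, no. 3, pp. 693–701, 2002.
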